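\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\iX}{X^{\mathrm{I}}}
\newcommand{\mX}{X^{\mathrm{M}}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Mc}{\mathcal{M}}

\title{Discrete Flow Matching: Sequential Lower Bounds\\ and the Role of Noise in the Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Flow Matching (DFM) builds a generative Markov chain on $\Z_m^d$ from a bridge and an arbitrary coupling of a source with a target. Its appeal over autoregressive models is that many tokens can be generated in parallel. We prove that a general coupling can remove this advantage entirely. For the standard one-jump bridge, every sampler needs $d$ adaptive rounds in the worst case, even with exact rates, once the vocabulary size $m$ is polynomially large in $d$ and in the number of evaluations. Masked diffusion, by contrast, samples every target in $\tilde O(\sqrt d)$ rounds. We also prove that the known $\tilde O(d^2/\varepsilon^2)$ step bound for time-discretized DFM is optimal, in the law of the output. Finally, we show that noise in the bridge breaks both barriers. With the uniform random walk bridge and disjoint source and target vocabularies, every coupling can be sampled in $\tilde O(d^{3/2}/\varepsilon^2)$ steps, or in $\tilde O(d^{5/6})$ parallel rounds.
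\end{abstract}

\section{Introduction}

An autoregressive model produces $d$ tokens in $d$ successive passes. Discrete diffusion models \cite{Austin,Campbell22,Lou} and Discrete Flow Matching (DFM) \cite{Campbell24,Gat} aim to do better by updating many tokens at once. For diffusion, theory supports this aim. Time-discretized samplers need $\tilde O(d)$ steps \cite{DHW}, and a masked diffusion model can be sampled exactly in $\tilde O(\sqrt d)$ parallel rounds, whatever the target \cite{Auto}.

DFM offers two further choices: a coupling $\pi$ of the source $\mu_0$ with the target $\mu_1$, and a bridge joining the two ends of each pair. The coupling may come from paired data, from optimal transport or from an earlier model. One learns the jump rates of a Markov chain with the same marginals as the resulting mixture of bridges, and then simulates that chain.

The guarantees in this generality are much weaker. Pham, Conforti, Ren and Durmus \cite{PCRD} treat arbitrary couplings with random walk bridges. They obtain Kullback--Leibler (KL) error $\varepsilon^2$ in $\tilde O(d^2/\varepsilon^2)$ steps, and they observe that the DFM score lacks a transitivity identity on which the analysis of diffusion rests. This leaves two questions. Is DFM really harder to sample than diffusion, or only harder to analyze? And do random walk bridges have an advantage over the usual bridge, in which each token jumps at most once? We show that DFM is really harder, and that the bridge matters.

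\paragraph{Our contribution.}
\begin{itemize}
\item With the one-jump bridge, no algorithm can save even one of the $d$ autoregressive rounds in the worst case (Theorem~\ref{thm:rounds}). The bound allows exact rates, unlimited computation and any polynomial number of parallel evaluations, for a vocabulary of correspondingly large polynomial size.
\item The time-discretized sampler of \cite{PCRD} needs $\Omega(d^2/\varepsilon^2)$ steps on every grid (Theorem~\ref{thm:steps}). This holds for the uniform random walk with a large vocabulary, where it matches their upper bound. For the one-jump bridge it holds already with $m=2$.
\item If the coupling changes every token, or if $m$ is bounded, the uniform random walk needs only $\tilde O(d^{3/2}/\varepsilon^2)$ steps or $\tilde O(d^{5/6})$ rounds (Theorem~\ref{thm:upper}). This covers the couplings that are hard in Theorem~\ref{thm:rounds}.
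\end{itemize}
Section~\ref{sec:related} compares these results with earlier work.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. For $x\in\Z_m^d$, the vector $x^{-i}$ omits coordinate $i$, and $x^{i\to y}$ replaces it by $y$. The jump operators are $\Mc=\{x\mapsto x+ne_i \bmod m: i\in[d],\,n\in[m-1]\}$. For nonnegative vectors $a,c$, put
\[
D(a,c)=\sum_j\Big(a_j\log\frac{a_j}{c_j}-a_j+c_j\Big),\qquad \Hel^2(a,c)=\sum_j(\sqrt{a_j}-\sqrt{c_j})^2 .
\]
On probability vectors, $D(a,c)=\KL(a|c)$. Total variation takes values in $[0,1]$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and $\tilde O$ also hides logarithms.

\section{Discrete Flow Matching}

\subsection{Interpolants and their Markovian projection}

Draw $(\iX_0,\iX_1)\sim\pi$. Given these endpoints, the coordinates of the interpolant $(\iX_t)_{t\in[0,1]}$ follow independent bridges. Write $\mu_t$ for the law of $\iX_t$. We consider two bridges from a token $a$ to a token $b$. For each, $\rho_t(x,y;b)$ denotes its rate of jumping from $x$ to $y\ne x$.

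\paragraph{One-Jump Bridge (OJB).}
The token switches from $a$ to $b$ at a uniform time, so $\rho_t(x,y;b)=\mathbf 1_{y=b}/(1-t)$. This is the mixture path of \cite{Campbell24,Gat}. Other schedulers are time changes of it.

\paragraph{Uniform Random Walk (URW).}
The reference process resamples the token uniformly at rate $1$, and has kernel $p_t(a,b)=e^{-t}\mathbf 1_{a=b}+(1-e^{-t})/m$. Its bridge, used in \cite{PCRD}, has marginals and rates
\begin{equation}\label{eq:urw}
p_t^{a,b}(x)=\frac{p_t(a,x)\,p_{1-t}(x,b)}{p_1(a,b)},\qquad
\rho_t(x,y;b)=\frac{p_{1-t}(y,b)}{m\,p_{1-t}(x,b)} .
\end{equation}

\paragraph{Markovian projection.}
Let $\nu_t^i(\cdot|x)$ be the law of the $i$-th token of $\iX_1$ given $\iX_t=x$. The Markovian projection $\mX$ starts from $\mu_0$ and has rates
\begin{equation}\label{eq:rates}
q_t(x,x^{i\to y})=\sum_b\nu_t^i(b|x)\,\rho_t(x^i,y;b),\qquad y\ne x^i .
\end{equation}
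It satisfies $\mX_t\sim\mu_t$ for all $t<1$; see \cite{Gat} and \cite[Theorem 1]{PCRD}. We write $\bq_t(x)=(q_t(x,\sigma(x)))_{\sigma\in\Mc}$ for the vector of all rates at $x$.

Call $\pi$ \emph{separated} if $\iX_0$ and $\iX_1$ differ in every coordinate almost surely. Any coupling becomes separated when the source is written in a disjoint copy of the vocabulary, which doubles $m$.

\subsection{Generative Process}

\paragraph{Time discretization.}
Fix a grid $0=t_0<\dots<t_K=1-\eta$ and learned rates $\hat\bq_{t_k}$. The Discrete Markov Probabilistic Model (DMPM) sampler \cite{DMPM,PCRD} starts from $\mu_0$. If it is at $x$ at time $t_k$, then during $[t_k,t_{k+1})$ it applies the operators $\sigma\in\Mc$ at the times of independent Poisson processes with rates $\hat\bq_{t_k}(x)$. This is $\tau$-leaping with jumps added modulo $m$.

\paragraph{General samplers.}
A \emph{sampler} is any randomized algorithm that knows $d$, $m$ and the bridge, and accesses $\pi$ in two ways. It may draw independent samples from $\mu_0$. It may also make \emph{evaluations}: it submits any $(t,x)$ with $t<1$ and receives the whole exact vector $\bq_t(x)$. A \emph{round} is a batch of evaluations, all chosen before any of them is answered. Computation is free. For every sampler, $\hat\mu$ denotes the law of its output.

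\section{Main Results}

\subsection{Lower Bounds and Convergence Guarantees for DFM}

Our main theorem applies to all samplers.

\begin{theorem}[No parallel speed-up]\label{thm:rounds}
There is a universal constant $C$ with the following property. Let $d\ge2$, $Q\ge1$, $\delta\in(0,1)$ and $m\ge(CdQ/\delta)^{242}$. Consider any sampler for the OJB that uses at most $Q$ source samples, at most $Q$ evaluations and at most $d-1$ rounds. Then there is a separated coupling $\pi$, with every $\mu_t$ of full support, such that
\[
\|\hat\mu-\mu_1\|_{\TV}\ge1-\delta .
\]
Moreover, $\mu_0$ is within $\delta/Q$ in total variation of the uniform law on $A_0^d$, for a known set $A_0\subset\Z_m$.
\end{theorem}

When $Q$ is polynomial in $d$, the theorem applies with $m$ polynomial in $d$. The same target could then be sampled from a masked diffusion model in $\tilde O(\sqrt d)$ rounds and $\tilde O(d)$ evaluations \cite{Auto}. The difficulty therefore comes from the path that the coupling and the bridge prescribe.

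The number of rounds is essentially the largest possible. The total OJB rate is at most $d/(1-t)$, so uniformization samples $\mu_{1-\eta}$ with $d\log(1/\eta)$ evaluations on average, for every coupling.

The next theorem shows that the time-discretized sampler pays a further factor $d$.

\begin{theorem}[Quadratic step complexity]\label{thm:steps}
Let $d$ and $m$ be even. For the URW put $\xi=\sqrt{d^3/m}$, and for the OJB let $\xi\in(0,1)$ be arbitrary. In both cases there is a coupling such that DMPM with exact rates, on any grid with $t_K\ge1/2$, satisfies
\[
\min\big\{\|\hat\mu-\mu_t\|_{\TV},\ \KL(\mu_t|\hat\mu)\big\}\ \ge\ c\min\{1,d^2/K\}-C\xi\qquad\text{for all }t\in[0,1],
\]
where $c,C>0$ are universal.
\end{theorem}

Hence, for small $\varepsilon$ and $m$ at least a large multiple of $d^3/\varepsilon^4$, the URW needs $K\gtrsim d^2/\varepsilon^2$ steps to reach KL error $\varepsilon^2$. The bound of \cite{PCRD} is thus optimal in $d$ and $\varepsilon$, up to logarithms. The same discretization needs only $\tilde O(d/\varepsilon^2)$ steps for uniform diffusion \cite{DHW}.

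We turn to upper bounds for the URW. For $h,\eta\in(0,1/2]$ we use grids with
\begin{equation}\label{eq:grid}
t_1\le h,\qquad t_{k+1}-t_k\le h\,t_k(1-t_k)\quad(k\ge1),\qquad t_K=1-\eta .
\end{equation}
Such a grid exists with $K\lesssim h^{-1}\log(1/(h\eta))$. The only hypothesis on the learned rates is a small score entropy loss.

\begin{assumption}[Approximation error]\label{ass}
The learned rates are clipped to $[\eta/(2m^2),2/\eta]$, and
\[
\sum_{k=0}^{K-1}(t_{k+1}-t_k)\,\E\, D\big(\bq_{t_k}(\iX_{t_k}),\hat\bq_{t_k}(\iX_{t_k})\big)\le\tilde\varepsilon^2 .
\]
\end{assumption}

The true rates lie in this interval by \eqref{eq:out} below, so clipping can only decrease the loss.

\begin{theorem}[Noisy bridges]\label{thm:upper}
Consider the URW with any coupling $\pi$. Put $\kappa=1$ if $\pi$ is separated, and $\kappa=\min\{m,d\}$ otherwise.
\begin{enumerate}
\item[(a)] Under \eqref{eq:grid} and Assumption~\ref{ass}, with $\ell=\log(dm/(h\eta))$, DMPM satisfies
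\[
\KL(\mu_{1-\eta}|\hat\mu)\lesssim \ell\,\tilde\varepsilon^2+\ell^4\sqrt\kappa\,d^{3/2}\,h\,(1+dh).
\]
\item[(b)] With exact rates, there is a sampler with $\hat\mu=\mu_{1-\eta}$ that uses one source sample and $O(\kappa^{1/6}d^{5/6}\log^4(dm/\eta))$ rounds in expectation. Its largest round has expected size $\tilde O(d^{1/6})$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tv}
Let $\varepsilon\in(0,1/2]$. For the URW, there is a grid with $K=\tilde O(\sqrt\kappa\,d^{3/2}/\varepsilon^2)$ steps on which, under Assumption~\ref{ass}, DMPM satisfies
$\|\hat\mu-\mu_1\|_{\TV}\lesssim\varepsilon+\tilde\varepsilon\sqrt{\log(dm/\varepsilon)}$.
\end{corollary}

\begin{remark}
The three theorems have a common explanation. The OJB adds no noise, so its rates can depend on the state through a checksum that changes at every jump. The URW bridge from $a$ to $b\ne a$ resamples the token with probability of order $t(1-t)$, and this forbids such sensitivity. The URW bridge from $a$ to $a$ does so only with probability $O(1/m)$. Theorem~\ref{thm:steps} exploits these nearly noiseless tokens, and separating the vocabularies removes them.
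\end{remark}

\subsection{Methodology: A Sketch of the Proofs}

Complete proofs are in Appendix~\ref{app:proofs}.

\paragraph{Lower bound on rounds.}
Each token has a hidden value in a vector space over $\mathbb F_2$, and the checksum of a word is the sum of its values. A word is valid if its target tokens display a random hash of its checksum. In each pair of the coupling, all $d$ values are shifted by the same vector $v$. Since $v+v=0$, the $2^d$ intermediate words have only two checksums. They can therefore all be valid, although valid words are rare and the hash has no structure.

An evaluation at a valid word lists some valid one-token updates. To change two tokens at once, a sampler would need to find two updates with the same shift. We prevent this by naming the tokens at random and keeping only a sparse random set of pairs. The density is chosen so that two lists share many tokens by accident, while three lists share none. The accidental coincidences then conceal the informative ones, and each round advances by one token.

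\paragraph{Lower bound on steps.}
Split the word into two halves, and let each half move only while the other has even parity. The exact chain essentially never makes both parities odd. A discretized step of length $h$ does so with probability of order $(dh)^2$, and it is then trapped.

\paragraph{Upper bounds.}
For diffusion, transitivity lets the variation of the score telescope over time. We replace it by an estimate at a single time. Let $\nu_t^i(\cdot|x^{-j})$ denote the posterior when coordinate $j$ of $\iX_t$ is not observed.

\begin{lemma}[Total influence]\label{lem:influence}
For the URW, any coupling, $t\in(0,1)$ and $i\in[d]$, with $X=\iX_t$,
\[
\sum_{j=1}^d\E\,\Hel^2\big(\nu_t^i(\cdot|X),\nu_t^i(\cdot|X^{-j})\big)\lesssim\sqrt{\frac{\kappa d}{t}}\,\log\frac m{1-t}.
\]
\end{lemma}

The trivial bound is $2d$. The gain arises because resampling one random token is hard to detect among $d$ noisy ones. It leads to the following bound on the discretization error.

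\begin{lemma}[Variation of the rates]\label{lem:variation}
For the URW and a grid satisfying \eqref{eq:grid},
\[
\mathcal E:=\sum_{k=0}^{K-1}\int_{t_k}^{t_{k+1}}\E\,\Hel^2\big(\bq_t(\mX_t),\bq_{t_k}(\mX_{t_k})\big)\,dt\lesssim\ell^3\sqrt\kappa\,d^{3/2}h(1+dh).
\]
\end{lemma}

Part (a) follows by Girsanov's formula. For part (b), we use DMPM on a coarse grid as a draft and correct it exactly. The next lemma shows that the correction costs $O(1)$ rounds per unit of KL divergence.

\begin{lemma}[Exact correction]\label{lem:correct}
Let $P$ and $R$ be positive laws on $\mathcal Y^n$, where $\mathcal Y$ is finite and $R=\bigotimes_jR_j$ is known. Suppose that one round returns the conditionals $P(\cdot|y_{<j})$, $j\in[n]$, along any one string $y$. Then $P$ can be sampled exactly in $O(1+\KL(P|R))$ rounds in expectation.
\end{lemma}

\section{Related works}\label{sec:related}

\paragraph{Discrete Diffusion Models.}
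Dmitriev, Huang and Wei \cite{DHW} prove a nearly linear step bound for uniform diffusion, with a matching lower bound on the divergence between path measures. For the conditional marginals of a masked model, Anari, Gao and Rubinstein \cite{AGR} prove that $\tilde O(d^{2/3})$ rounds suffice and $\tilde\Omega(d^{1/3})$ are necessary. Anari et al.\ \cite{Auto} improve the upper bound to $O(\sqrt{d\log m}\log^3d)$. Further lower bounds and separations for diffusion samplers appear in \cite{XP,CW,KW}. These works concern the reversal of a noising process, where there is no freedom in the coupling.

\paragraph{Discrete Flow Matching.}
Our setting is that of \cite{PCRD}. Theorem~\ref{thm:upper}(a) recovers their URW step bound up to logarithms and improves it when $\kappa\ll d$. It also removes their squared-error loss and their factor $m^2\eta^{-2}$ on the approximation error. Wan et al.\ \cite{Wan} bound the error of $\tau$-leaping, Euler and corrected samplers for the OJB, and give a one-step lower bound on a divergence between path measures. Our lower bounds concern the law of the output. Table~\ref{tab} summarizes the comparison.

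\paragraph{Techniques.}
The random names and the deferred sampling of the hash in Theorem~\ref{thm:rounds} follow generic-group and game-playing arguments from cryptography \cite{Shoup,BR}. Lemma~\ref{lem:influence} is a Bayesian analogue of the $\sqrt d$ bound on the total influence of a monotone Boolean function \cite{OD}. The exponent $3/2$ also arises for Gaussian posterior covariances at a single noise level \cite{Reg}. Lemma~\ref{lem:correct} is a variant of the sequence-level speculative rejection sampling of \cite{Auto}, which builds on speculative decoding \cite{Lev}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Reference}&\textbf{Model}&\textbf{Cost}&\textbf{Bound}\\\hline
\cite{DHW}&uniform diffusion&steps (KL)&$\tilde O(d/\varepsilon^2)$\\
\cite{Wan}&OJB&steps (TV)&$\tilde O(d^2m/\varepsilon^2)$\\
\cite{PCRD}&URW, any coupling&steps (KL)&$\tilde O(d^2/\varepsilon^2)$\\
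Theorem~\ref{thm:steps}&OJB, or URW with large $m$&steps (KL)&$\Omega(d^2/\varepsilon^2)$\\
Theorem~\ref{thm:upper}(a)&URW, separated or $m=O(1)$&steps (KL)&$\tilde O(d^{3/2}/\varepsilon^2)$\\\hline
\cite{Auto}&masked diffusion&rounds&$\tilde O(d^{1/2})$\\
Theorem~\ref{thm:rounds}&OJB, separated, large $m$&rounds&at least $d$\\
Theorem~\ref{thm:upper}(b)&URW, separated or $m=O(1)$&rounds&$\tilde O(d^{5/6})$\\\hline
\end{tabular}
\caption{Worst-case complexity. Steps refer to time-discretized samplers reaching KL error $\varepsilon^2$ or total variation error $\varepsilon$. Rounds refer to general samplers.}\label{tab}
\end{table}

\section{Conclusion and Limitations}

The freedom to choose a coupling has a cost at sampling time. It can make the one-jump model as sequential as an autoregressive one, and it makes the quadratic step bound of \cite{PCRD} unavoidable. A bridge that adds noise to every token gives a polynomial improvement on both counts, for all couplings.

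The lower bounds use constructed couplings, and they say nothing about the independent coupling. In Theorem~\ref{thm:rounds}, the vocabulary must be larger than the evaluation budget, and we have not optimized the exponent $242$. The case of small vocabularies remains open. Theorem~\ref{thm:steps} is a statement about DMPM only; its example has $\mu_0=\mu_1$. We do not know whether the exponents $3/2$ and $5/6$ are optimal, or whether the URW admits $o(d)$ rounds for non-separated couplings when $m\ge d$.

\appendix

\section{Continuous Time Markov Chains and Bridge Estimates}

\paragraph{Divergences.}
If $a_j\le Bc_j$ for all $j$, with $B\ge e$, then
\begin{equation}\label{eq:hel}
\Hel^2(a,c)\le D(a,c)\lesssim\log B\cdot\Hel^2(a,c).
\end{equation}
The first inequality needs no hypothesis and follows from $\log s\le s-1$ with $s=\sqrt{c_j/a_j}$. The second holds because $(s\log s-s+1)/(\sqrt s-1)^2$ extends continuously to $[0,\infty)$ and grows like $\log s$.

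For rates bounded above and below, Girsanov's formula for jump processes \cite{Bremaud} and data processing give, as in \cite{PCRD}, the following bound for DMPM:
\begin{equation}\label{eq:girsanov}
\KL(\mu_{1-\eta}|\hat\mu)\le\sum_k\int_{t_k}^{t_{k+1}}\E\,D\big(\bq_t(\mX_t),\hat\bq_{t_k}(\mX_{t_k})\big)\,dt .
\end{equation}

\paragraph{The URW bridge.}
For $t\in(0,1]$ we have $t/(2m)\le p_t(a,b)\le1$ and $|\partial_t\log p_t(a,b)|\le1/t$. If $a\ne b$, also $p_t(a,b)\le t/m$. Substituting in \eqref{eq:urw} gives
\begin{gather}
\sum_{y\ne x}\rho_t(x,y;b)\le\frac2{1-t},\qquad \rho_t(x,y;b)\ge\frac{1-t}{2m^2},\qquad |\partial_t\log\rho_t(x,y;b)|\le\frac2{1-t},\label{eq:out}\\
p_t^{a,b}(x)\ge\frac{t(1-t)}{4m}\ \ (a\ne b),\qquad p_t^{a,a}(x)\ge\frac{t(1-t)}{4m^2},\label{eq:noise}\\
1-p_t^{a,b}(b)\le2(1-t),\qquad|\partial_t\log p_t^{a,b}(x)|\le\frac1{t(1-t)} .\label{eq:end}
\end{gather}
In addition, $\sum_{x\ne y}p_t^{a,b}(x)\rho_t(x,y;b)\le p_t^{a,b}(y)/(m\,p_t(a,y))\le(2/t)\,p_t^{a,b}(y)$. By \eqref{eq:rates}, the flux $\mu_t(x)q_t(x,y)$ is linear in $\pi$. Writing $x\sim_jy$ for states that differ exactly in coordinate $j$, we obtain
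\begin{equation}\label{eq:flux}
\sum_{y:\,y\sim_jx}\mu_t(x)q_t(x,y)\le\frac{2\mu_t(x)}{1-t},\qquad
\sum_{x:\,x\sim_jy}\mu_t(x)q_t(x,y)\le\frac{2\mu_t(y)}{t}.
\end{equation}

\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:rounds}: No Parallel Speed-up}

Let $C_0$ be a large constant and let $L$ be a power of two in $[C_0dQ/\delta,2C_0dQ/\delta)$. Put $n=Q+1$, so that $dn\le L$. Let $G$ be a vector space over $\mathbb F_2$, and set
\[
r=L^3,\quad |G|=L^{24},\quad \lambda=L^{120},\quad F=L^{214},\quad N=|G|F=L^{238},\quad \epsilon=L^{-8}.
\]
Note that $\lambda^2/N=L^2$. With $C=2C_0$ we have $m\ge(r+1)N$. Fix disjoint sets $A_0,\dots,A_r\subset\Z_m$ of size $N$.

\paragraph{The random coupling.}
A \emph{letter} is a triple $(c,g,f)\in\{0,\dots,r\}\times G\times[F]$, with \emph{type} $c$, \emph{value} $g$ and \emph{index} $f$. Letters of type $0$ are source letters, and the others are target letters. We call the coordinates \emph{columns}, and regard letters in different columns as different. In each column and for each type $c$, an independent uniform bijection onto $A_c$ gives the letters of type $c$ their \emph{names}. This identifies \emph{words}, which are strings of $d$ letters, with states.

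The \emph{level} of a word $x$ is its number of target letters. Its \emph{checksum} is $\Phi(x)=\sum_ig(x^i)$. Let $H:G\to[r]$ be a uniformly random function and put $S_c=H^{-1}(c)$. The \emph{tag} of $x$ is $H(\Phi(x))$. The word is \emph{valid} if the type of each of its target letters equals its tag. In particular, all words of level $0$ are valid.

A pair $(x_0,x_1)$ is \emph{admissible with tag $c$} if $x_0$ has letters of type $0$, $x_1$ has letters of type $c$, and for some $v\in G$,
\[
g(x_0^i)+g(x_1^i)=v\ \text{ for all }i,\qquad \Phi(x_0)\in S_c,\qquad\Phi(x_0)+v\in S_c .
\]
The pair \emph{passes through} $x$ if $x^i\in\{x_0^i,x_1^i\}$ for all $i$. Such an $x$ has checksum $\Phi(x_0)$ or $\Phi(x_0)+v$, so it is valid with tag $c$. Conversely, let $x$ be valid with tag $c$. The admissible pairs through $x$ correspond bijectively to parameters
\begin{equation}\label{eq:param}
(s,f_1,\dots,f_d)\in S_c\times[F]^d .
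\end{equation}
In column $i$, the letter of the pair other than $x^i$ has index $f_i$ and value $g(x^i)+\Phi(x)+s$. This value ranges over
\[
T_i(x):=g(x^i)+\Phi(x)+S_c .
\]

Independently for each admissible pair with tag $c$, take a Poisson number of copies with mean $\lambda/(|S_c|F^d)$. Call the copies \emph{rows}. The number of rows through a valid word is then Poisson with mean $\lambda$. Add to the counting measure of the rows the uniform probability measure on pairs of states that differ in every coordinate, and let $\pi$ be the normalized sum. This coupling is separated, and every $\mu_t$ has full support.

\paragraph{Reduction to a search problem.}
Let $U$ be uniform on $A_0^d$. Each row passes through exactly one word of level $0$, so the numbers of rows through these words are independent Poisson variables. Hence $\E\|\mu_0-U\|_{\TV}\le2\lambda^{-1/2}$. Let $V$ be the set of valid words of level $d$. Then $\E\,\mu_1(V^c)\le\E[1/(1+\#\text{rows})]\le1/\lambda$.

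Let $p(\pi)$ be the probability that the output lies in $V$ when the source samples are replaced by samples from $U$. We have
\[
\|\hat\mu-\mu_1\|_{\TV}\ge1-\big(p(\pi)+Q\|\mu_0-U\|_{\TV}+\mu_1(V^c)\big).
\]
We will prove that $\E\,p(\pi)=O(1/L)$. The bracket then has mean at most $\delta$ for large $C_0$, and any realization where it is at most $\delta$ proves the theorem.

The \emph{table} of a word $x$ is the collection of rows through it. Column $i$ is \emph{open} at $x$ if $x^i$ is a source letter. We answer a \emph{query} $x$ with the size of its table, with its tag if it has level $0$, and, for each open column, with the multiset of names of the target letters of its rows. If $x$ has level $j$, each of these rows reaches $x$ at time $t$ with probability $t^j(1-t)^{d-j}$. The answer therefore determines $\bq_t(x)$ for every $t$. States that are not words lie on no row and need not be queried, and we ignore repeated queries.

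Treat the output as one more query, in round $d$. It remains to show that an algorithm making $n$ queries in $d$ rounds queries a word of $V$ with probability $O(1/L)$.

\paragraph{Step 1: removing the names.}
The \emph{pattern} of a target letter is the multiset of answered queries in whose answers it was listed, counted with multiplicity. Source letters have the empty pattern. The interaction is equivalent to the following game.

At the start of each round, the algorithm \emph{picks} the letters it will use for the first time. For each pick it specifies a column, a type and a pattern, and a uniformly random unpicked letter with these attributes is assigned to it. The algorithm does not see its value or index. It then queries words made of picked letters. It is told the table sizes, the tags of its queries of level $0$, the patterns of the picked letters, and the number of unpicked letters of each column, type and pattern. There are at most $dn\le L$ picks.

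To see the equivalence, condition on $H$, the rows and the history. By induction, the naming bijections are uniform among those that send each picked letter to its name, and each class of unpicked letters with given attributes onto the known set of names with those attributes. A name used for the first time is therefore a uniform letter of its class. A new answer splits each set of names uniformly at random into parts of the reported sizes, which the algorithm can do by itself.

\paragraph{Step 2: failure events.}
We process the queries of a round one at a time. A row is \emph{born} at the first query $x$ through which it passes. Its $d$ letters that are not in $x$ are its \emph{new letters}. It \emph{shows} those in the open columns of $x$, and \emph{hides} the others. Rows are born one at a time. A \emph{collision} occurs when a newborn row shows a letter already shown by another row. A row is \emph{marked} once a letter it shows has been picked or has been in a collision.

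When a letter $y$ is picked in column $i$, the word $x^{i\to y}$ becomes a \emph{child} of $x$, for each $x$ in the pattern of $y$. A query of level $0$ is a \emph{root}. Roots and queried children are \emph{legitimate}. All queries and all children are \emph{exposed}. The game \emph{fails}, and stops, at the first of the following events.
\begin{enumerate}
\item[(F1)] A new letter of a newborn row has been picked or is shown by a marked row, or a newborn row collides in two columns.
\item[(F2)] A letter being picked is hidden by some row, or it is shown by a marked row and is not the letter in which that row collided.
\item[(F3)] One of these counts is atypical:
\begin{itemize}
\item the number of rows born at a legitimate query lies outside $[\lambda/2,2\lambda]$;
\item among the first $l$ rows born at a query with tag $c$, the number with a given parameter $s\in S_c$ differs from $l/|S_c|$ by more than $\lambda^{3/4}$;
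\item more than $\lambda^{3/4}$ rows are marked;
\item once a child has been answered, one of its open columns has fewer than $L^2/8$ collisions between rows born at it and rows born at its parent.
\end{itemize}
\item[(F4)] A query is valid but not legitimate, two roots have the same tag, or two distinct exposed words have the same checksum.
\end{enumerate}

Before failure, the following facts hold.

\emph{(i) Levels.} All valid queries are legitimate, and a child is queried in a later round than its parent. So a valid query in round $j$ has level at most $j-1$. It therefore suffices to show that the game fails with probability $O(1/L)$.

\emph{(ii) Parents.} Legitimate queries with the same tag descend from the same root and take their source letters from it. If $x\ne x'$ are two of them and $i$ is open at both, then $x^i=x'^i$, and $T_i(x)$, $T_i(x')$ are translates of $S_c$ by different vectors. Also, a child has only one parent, obtained by replacing its last picked letter with the letter of the root.

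\emph{(iii) Tables.} By (F1) and (F2), each letter is shown by at most two rows. Each row has at most one new letter that has been picked or has collided. That letter is shown, and if it has been picked, the pick came after the birth. Suppose that a row born at $x'$ passes through a later query $x$. Wherever $x$ and $x'$ differ, the letter of $x$ is a picked new letter of the row. Hence $x=x'^{\,i\to y}$ is a child of $x'$. The table of a child thus consists of the rows born at it and of one or two \emph{inherited} rows, namely those born at its parent that show $y$.

\emph{(iv) Patterns.} A collision letter has as its pattern the birthplaces of its two rows. A letter of an inherited row, in a column open at the child, has pattern $\{\text{parent},\text{child}\}$. Every other shown letter has as its pattern the birthplace of its row. Everything the algorithm is told is therefore determined by its own moves and by the \emph{record}, which consists of the tags of the roots, the number of rows born at each query, and the column and two birthplaces of each collision.

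\paragraph{Step 3: an ideal game.}
The ideal game keeps only $H$, the record and the values of the picked letters. Its rules are as follows.
\begin{itemize}
\item A letter picked in column $i$ receives a uniform value in $\bigcap_xT_i(x)$, where $x$ ranges over its pattern. For the empty pattern this set is $G$.
\item A root $x$ has tag $H(\Phi(x))$. No row is born at a query that is not legitimate.
\item At a legitimate query $x$, a Poisson number of rows with mean $\lambda$ is born. Let $n_{x'}$ count the rows born so far at $x'$. Each newborn row has at most one collision. For each query $x'$ with the tag of $x$ and each column $i$ open at both, it collides with $x'$ in column $i$ with probability $n_{x'}/N$ if $x'\ne x$, and $rn_x/N$ if $x'=x$.
\end{itemize}
This game stops at (F4), at the parts of (F3) that can be read from the record and the picks, or when a value must be drawn from an empty set. Its law is unchanged if each collision receives a uniform value in $T_i(x)\cap T_i(x')$ when it occurs, and a pick with pattern $\{x,x'\}$ takes a uniformly chosen unpicked collision. Indeed, these values have no effect until they are picked. We use this version for the coupling.

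Call $H$ \emph{balanced} if, for all $c\in[r]$ and $u\ne0$,
\[
|S_c|=(1\pm\epsilon)|G|/r,\qquad|S_c\cap(S_c+u)|=(1\pm\epsilon)|G|/r^2 .
\]
The first size is binomial and the second is twice a binomial. Since $\epsilon^2|G|/r^2=L^2$, Chernoff's bound shows that these estimates hold even with $\epsilon/2$, except with probability $e^{-L}$. Fix a balanced $H$. We couple the real and ideal games one birth or pick at a time, conditionally on all rows born and all letters picked so far.

\emph{Births.} By the independence properties of a Poisson process, the rows born at a valid $x$ can be generated as follows. Draw a Poisson number, with mean $\lambda$, of independent uniform parameters \eqref{eq:param}, and discard the rows that pass through earlier queries. A discarded row has a picked new letter, and we count it as an instance of (F1). There are at most $2n\lambda\le2L^{121}$ births. The indices $f_i$ are independent and uniform, so one birth causes (F1) with probability at most
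\[
d(L+\lambda^{3/4})/F+d^2(2n\lambda/F)^2=O(L^{-123}).
\]
Consider the event that the row collides, in column $i$ and at value $g$, with an unmarked row born at $x'$. This requires $g\in T_i(x)\cap T_i(x')$. Unmarked rows show distinct letters, so in the absence of (F3) its probability is
\[
\frac1{|S_c|F}\Big(\frac{n_{x'}}{|S_c|}\pm2\lambda^{3/4}\Big).
\]
By balance and (ii), both the main term and the corresponding ideal probability equal $(1+O(\epsilon))\,n_{x'}r^2/(|G|^2F)$. This holds for $x'=x$ as well. Summing the differences over $g$, $i$ and $x'$ gives
\[
O\big(dn(\epsilon r\lambda/N+\lambda^{3/4}/F)\big)=O(L^{-122}).
\]
Over all births, (F1) or a disagreement between the games therefore has probability $O(1/L)$.

\emph{Picks.} By (iv) there are three cases.
\begin{itemize}
\item For the empty pattern, all but $O(L\lambda)$ of the $N$ letters are available and not hidden. Outside an event of probability $O(L\lambda/N)$, the pick avoids (F2) and agrees with a uniform value in $G$.
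\item For the pattern $\{x\}$, the class consists of the letters shown by unmarked rows born at $x$, and of at most $\lambda^{3/4}$ others. So (F2) has probability $O(\lambda^{-1/4})$. In the absence of (F3), the value is within $O(|G|\lambda^{-1/4})=O(L^{-6})$ in total variation of uniform on $T_i(x)$.
\item For a pattern of size two, the class consists of unpicked collision letters, unless the pattern is $\{\text{parent},\text{child}\}$. In that case it also contains at most two inherited letters, next to at least $L^2/8-L$ unpicked collision letters. So (F2) has probability $O(L^{-2})$, and otherwise the pick is a uniform unpicked collision.
\end{itemize}
The at most $L$ picks contribute $O(1/L)$ in total.

\emph{The event (F3).} Its first two parts have probability $O(n\lambda^{-1/2})$, by Chebyshev's inequality and by Kolmogorov's maximal inequality summed over $s$. The expected number of collisions is at most $d(2n\lambda)^2/F\le4L^{28}$, while $\lambda^{3/4}=L^{90}$, so Markov's inequality handles the third part. We bound the last part in the ideal game. There, given the numbers of births, the count is binomial with mean at least $\lambda^2/(4N)=L^2/4$. It is below $L^2/8$ with probability $O(L^{-2})$, and there are at most $L$ such counts.

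We conclude that
\begin{equation}\label{eq:realideal}
\PP(\text{the real game fails})\le\PP(\text{(F4) occurs in the ideal game})+O(1/L).
\end{equation}

\paragraph{Step 4: deferring the hash.}
Let $H$ be random again. Define a third game by changing one rule of the ideal game. A picked letter of type $c$ now receives a uniform value $g\in G$, and $H$ is overwritten with $c$ at the checksums of the $j\le2$ children it creates. These checksums are distinct by (ii). At most $3L$ words are ever exposed. Until this game stops, $H$ is uniform away from the exposed checksums, conditionally on the moves, the record, the picked values and its values at those checksums. Call this conditional law $\mathsf P$.

Compare the two rules for one pick, starting from $\mathsf P$. Let $W(H)$ be the set from which the ideal rule draws. Consider an outcome $(H,g)$ with $g\in W(H)$, whose $j$ new checksums were not exposed before. Its probability is $\mathsf P(H)/|W(H)|$ under the ideal rule, and $\mathsf P(H)r^j/|G|$ under the new rule. If $H$ is balanced, the first is at least $1-\epsilon$ times the second.

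Under the new rule, a new checksum was already exposed with probability at most $6L/|G|$. Moreover, $H$ differs from the initial uniform function in at most $2L$ places, so it is balanced except with probability $e^{-L}$. Each pick thus adds $O(\epsilon)$ to the total variation distance between the two games, and that distance is $O(L\epsilon)$.

In the third game, until it stops, the tags of the roots are independent and uniform, and the rest of the record is generated without reference to the values. We can therefore first run the algorithm with independent uniform tags, which determines the exposed words, and draw the values afterwards. Two distinct words have the same checksum with probability $1/|G|$. A query that is not legitimate has positive level and was not exposed before. If its checksum is new, it is valid with probability at most $1/r$. Hence (F4) has probability at most
\[
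9L^2/|G|+n^2/r+n/r=O(1/L).
\]
Together with \eqref{eq:realideal} and (i), this gives $\E\,p(\pi)=O(1/L)$. \qed

\subsection{Proof of Theorem~\ref{thm:steps}: Quadratic Step Complexity}

We may assume $\xi\le1$. Put $\gamma=\xi/d$. Write $x=(u,w)$ with halves of length $d/2$, and let $\chi(u)=(-1)^{\sum_iu^i}$, which is well defined because $m$ is even.

Call a half \emph{free} if its endpoint pairs $(a,b)$ are independent across coordinates, with law $p_1(a,b)/m$ for the URW and $1/m^2$ for the OJB. A free half is uniform at all times, and each of its projected rates equals $1/m$. Call a half \emph{frozen} if its two endpoints are equal. Let $\pi$ be the mixture, with weights proportional to $1,1,\gamma$, of three couplings with independent halves:
\begin{enumerate}
\item $u$ is free, and $w$ is frozen and uniform on $\{\chi=1\}$;
\item the same with $u$ and $w$ exchanged;
\item both halves are frozen and uniform.
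\end{enumerate}

\paragraph{The rates.}
For the URW, \eqref{eq:urw} gives $p_t^{a,a}(x)=(1-\zeta_t)\mathbf 1_{x=a}+\zeta_t/m$ with $\zeta_t\le e\,t(1-t)/m\le1/m$. For the OJB this holds with $\zeta_t=0$. The frozen half in the first component therefore has density $1+\beta_t\chi(w)$ with respect to the uniform law, where $\beta_t=(1-\zeta_t)^{d/2}$. Thus
\[
(2+\gamma)\,m^d\mu_t(x)=M_t(x):=2+\gamma+\beta_t(\chi(u)+\chi(w)).
\]
The flux is linear in $\pi$. For a jump $\sigma$ acting on $u$, this gives
\[
M_t(x)\,q_t(x,\sigma(x))=\frac{1+\beta_t\chi(w)}m+\omega_t(x,\sigma),
\]
and symmetrically for $w$. Here $\omega_t\ge0$ is the contribution of the frozen halves, which vanishes for the OJB. For the URW, a frozen coordinate with uniform endpoint $a$ leaves a token $z$ at the projected rate
\[
\sum_a\sum_{y\ne z}\frac{p_t(a,z)\,p_{1-t}(y,a)}{m\,p_1(a,a)}=\sum_{y\ne z}\frac{p_1(y,z)}{m\,p_1(z,z)}\le\frac em .
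\]
The endpoint law of each frozen half is at most twice the uniform law, so $\sum_\sigma\omega_t(x,\sigma)\lesssim d/m$.

Let $\mathsf T=\{\chi(u)=\chi(w)=-1\}$. Define ideal rates $\bar\bq$ to be zero on $\mathsf T$. Off $\mathsf T$, give each jump acting on $u$ the rate
\[
\frac{1+\chi(w)}{m\,(2+\chi(u)+\chi(w))},
\]
and symmetrically for $w$. For the URW, $1-\beta_t\le d/m=\gamma^2$. Off $\mathsf T$ we have $M_t\ge2$, so $\|\bq_t(x)-\bar\bq(x)\|_1\lesssim d\gamma$. On $\mathsf T$ we have $M_t\ge\gamma$, so $\|\bq_t(x)\|_1\lesssim d\gamma^2/\gamma$. The same bounds hold for the OJB. Hence, for all $t$ and $x$,
\[
\|\bq_t(x)-\bar\bq(x)\|_1\lesssim\xi,\qquad\mu_t(\mathsf T)\lesssim\xi .
\]
By coupling the Poisson clocks, DMPM with $\bq$ and DMPM with $\bar\bq$ agree except with probability $O(\xi)$.

\paragraph{The ideal sampler is trapped.}
Consider a step of length $\Delta$ with rates $\bar\bq$, and put $p=(1-e^{-d\Delta/4})/2$. If both signs are $+1$, each flips at rate $d/8$. They end the step at $-1$ independently, each with probability $p$. If exactly one sign is $-1$, only that sign moves, at rate $d/4$. It ends the step at $+1$ with probability $p'=2p(1-p)$. The set $\mathsf T$ is absorbing.

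Let $a$ and $b$ be the probabilities of having no negative sign and exactly one. A step maps them to
\[
a'=(1-p)^2a+p'b,\qquad b'=p'a+(1-p')b,\qquad\text{so}\quad a'+b'=a+b-p^2a .
\]
Initially $a\ge1/4$ and $b=1/2$, so $b\le2a$. This inequality is preserved. Indeed, $2a'-b'$ is affine in $b$, and it equals $2(1-p)(1-2p)a\ge0$ at $b=0$ and $(6p-8p^2)a\ge0$ at $b=2a$. Thus $a\ge(a+b)/3$, and each step multiplies $a+b$ by at most $1-p^2/3$.

We have $p\gtrsim\min\{1,d\Delta\}$, and the $K$ step lengths sum to at least $1/2$. By Cauchy--Schwarz, the sum of $p^2$ over the steps is $\gtrsim\min\{1,d^2/K\}$. Therefore $\hat\mu(\mathsf T)\ge c\min\{1,d^2/K\}-O(\xi)$. The theorem follows from
\[
\|\hat\mu-\mu_t\|_{\TV}\ge\hat\mu(\mathsf T)-\mu_t(\mathsf T),\qquad
\KL(\mu_t|\hat\mu)\ge\big(\sqrt{\hat\mu(\mathsf T)}-\sqrt{\mu_t(\mathsf T)}\big)^2\ge\tfrac12\hat\mu(\mathsf T)-\mu_t(\mathsf T).
\]
\qed

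\subsection{Proof of Lemma~\ref{lem:influence}: Total Influence}

Each term is at most $2$, which settles the case $\kappa=d$. Otherwise, let $(a,b)=(\iX_0,\iX_1)$, $Y=b^i$ and $\psi(Y,x)=-\log\nu_t^i(Y|x)$. This is finite because the bridge marginals have full support. Write $\Ent$ for Shannon entropy. By the first inequality in \eqref{eq:hel}, the $j$-th term is at most
\[
\Ent(Y|X^{-j})-\Ent(Y|X),\qquad\text{where }\Ent(Y|X)=\E\,\psi(Y,X).
\]
For each $y$, the law $\nu_t^i(\cdot|X^{j\to y})$ is a function of $X^{-j}$. Gibbs' inequality therefore gives
\[
\Ent(Y|X^{-j})\le\frac1m\sum_y\E\,\psi(Y,X^{j\to y})=\E[\psi(Y,X)W_j],\qquad W_j=\frac1{m\,p_t^{a^j,b^j}(X^j)} .
\]
Given the endpoints, the $W_j$ are independent with mean $1$. By \eqref{eq:noise} they are at most $4\kappa/(t(1-t))$, and hence so are their variances. By Cauchy--Schwarz, the sum in the lemma is at most
\begin{equation}\label{eq:cs}
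\E\Big[\psi(Y,X)\sum_j(W_j-1)\Big]\le\big(\E\,\psi(Y,X)^2\big)^{1/2}\Big(\frac{4\kappa d}{t(1-t)}\Big)^{1/2}.
\end{equation}

It remains to bound $\E\,\psi^2=\E\sum_y\nu_y\log^2\nu_y$, where $\nu_y=\nu_t^i(y|X)$. Put $\tau=(1-t)/(e^2m)$. For $s\in[0,1]$ we have both $s\log^2s\le1-s$ and $s\log^2s\le(s+\tau)\log^2\tau$. Use the first bound for $y=X^i$ and the second for all other $y$. Since $\E[1-\nu_{X^i}]\le2(1-t)$ by \eqref{eq:end}, we get
\[
\E\,\psi(Y,X)^2\lesssim(1-t)\log^2\frac m{1-t}.
\]
Substituting in \eqref{eq:cs} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:variation}: Variation of the Rates}

Write $X=\mX$. By \eqref{eq:out}, the interval $[0,t_1]$ contributes $O(dh)$. Fix $k\ge1$, $s=t_k$, $t\in[s,t_{k+1}]$ and $i\in[d]$. For $\tau\in[s,t]$, the numbers $\tau$ and $1-\tau$ are within a factor $2$ of $s$ and $1-s$. Let $v_\tau(x)$ be the unit vector $(\sqrt{\nu_\tau^i(b|x)})_b$. Then
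\[
v_t(X_t)-v_s(X_s)=\int_s^t(\partial_\tau v_\tau)(X_\tau)\,d\tau+\sum_{s<\tau\le t}\Delta_\tau,\qquad\Delta_\tau=v_\tau(X_\tau)-v_\tau(X_{\tau-}).
\]

\paragraph{The time derivative.}
With $(a,b)=(\iX_0,\iX_1)$, let $S$ be $\sum_j\partial_\tau\log p_\tau^{a^j,b^j}(x^j)$ evaluated at $x=\iX_\tau$. Given the endpoints, its terms are independent and centered. So $\E S^2\le d/(\tau(1-\tau))^2$ by \eqref{eq:end}. Bayes' formula gives
\[
\partial_\tau\log\nu_\tau^i(y|x)=\E[S\mid b^i=y,\iX_\tau=x]-\E[S\mid\iX_\tau=x]
\]
for every $y$ in the support of $b^i$. Hence $\|\partial_\tau v_\tau(x)\|^2\le\frac14\E[S^2|\iX_\tau=x]$. Since $X_\tau\sim\mu_\tau$, condition \eqref{eq:grid} shows that the integral has mean square norm $O(dh^2)$.

\paragraph{The jumps.}
If $x\sim_jy$, then $x^{-j}=y^{-j}$, and so
\[
\|v_\tau(x)-v_\tau(y)\|^2\le2\Hel^2\big(\nu^i_\tau(\cdot|x),\nu^i_\tau(\cdot|x^{-j})\big)+2\Hel^2\big(\nu^i_\tau(\cdot|y),\nu^i_\tau(\cdot|y^{-j})\big).
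\]
Apply the two bounds of \eqref{eq:flux} to the two terms, and then Lemma~\ref{lem:influence}. This gives
\[
\E\sum_\tau\|\Delta_\tau\|^2=\int_s^t\sum_j\sum_{x\sim_jy}\mu_\tau(x)q_\tau(x,y)\|v_\tau(x)-v_\tau(y)\|^2\,d\tau\lesssim h\,\ell\sqrt{\kappa d/s}.
\]
The number of jumps in $(s,t]$ is dominated by a Poisson variable with mean $4dh$. It exceeds $7dh+\ell$ with probability at most $e^{-\ell}\le h$. On that event we use $\|v_t(X_t)-v_s(X_s)\|^2\le2$. On its complement we apply Cauchy--Schwarz to the sum of the jumps. We obtain
\begin{equation}\label{eq:v}
\E\|v_t(X_t)-v_s(X_s)\|^2\lesssim h+dh^2+(dh+\ell)h\ell\sqrt{\kappa d/s}\lesssim\ell^2h(1+dh)\sqrt{\kappa d/t}.
\end{equation}

\paragraph{From posteriors to rates.}
Consider the part of $\Hel^2(\bq_t(X_t),\bq_s(X_s))$ that comes from operators acting on coordinate $i$. It is always $O(1/(1-t))$ by \eqref{eq:out}, and $\PP(X_t^i\ne X_s^i)\le4h$. Suppose that $X_t^i=X_s^i=z$. By \eqref{eq:rates} and the reverse triangle inequality, this part is at most
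\[
\sum_{y\ne z}\sum_b\Big(v_t(X_t)_b\sqrt{\rho_t(z,y;b)}-v_s(X_s)_b\sqrt{\rho_s(z,y;b)}\Big)^2\lesssim\frac{\|v_t(X_t)-v_s(X_s)\|^2+h^2}{1-t}.
\]
Here we used \eqref{eq:out}, which gives $\rho_t/\rho_s=1+O(h)$. Now insert \eqref{eq:v}, sum over $i$, and use $\int_0^{1-\eta}t^{-1/2}(1-t)^{-1}dt\lesssim\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:correct}: Exact Correction}

We generate the string in segments. Suppose that $y_1,\dots,y_s$ are fixed. For a continuation and $j>s$, put $Z_s=1$ and
\[
Z_j=\prod_{l=s+1}^j\frac{P(y_l|y_{<l})}{R_l(y_l)},\qquad
O_j=\Big\{z:Z_{j-1}\frac{P(z|y_{<j})}{R_j(z)}>e\Big\},\qquad\theta_j=P(O_j|y_{<j}).
\]
Let $E_j=\mathcal Y$ if $j=n$ or $\theta_{s+1}+\dots+\theta_j\ge1$, and let $E_j=O_j$ otherwise. These sets depend only on $y_{<j}$. The segment ends at the first $T>s$ with $y_T\in E_T$.

\paragraph{Sampling one segment.}
Draw a continuation from $R$ and spend one round on it. For $s<j\le T$, put $w_j=Z_{j-1}P(E_j|y_{<j})$. We have $Z_{j-1}\le e$ and $\sum_{s<j<T}\theta_j<1$, so $\sum_jw_j\le2e$. With probability $w_j/(2e)$, keep $y_{s+1},\dots,y_{j-1}$ and append a draw from $P(\cdot|y_{<j})$ conditioned on $E_j$. With the remaining probability, try again.

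One attempt returns a given complete segment $y_{s+1},\dots,y_j$ with probability
\[
\frac1{2e}\Big(\prod_{s<l<j}R_l(y_l)\Big)Z_{j-1}P(y_j|y_{<j})=\frac1{2e}P(y_{s+1},\dots,y_j|y_{\le s}).
\]
The segment therefore has the correct law, and it costs $2e$ rounds in expectation.

\paragraph{Counting segments.}
Let $J$ count the segments with $Z_T>e$, that is, with $y_T\in O_T$. The number of segments is at most $1+J+\sum_{j=1}^n\theta_j$, and $\E\sum_j\theta_j=\E J$.

Given the prefix, the event $\{Z_T>e\}$ has $R$-probability at most $1/e$ times its $P$-probability. By data processing and the first inequality in \eqref{eq:hel}, the divergence between the two laws of the segment satisfies
\[
\E_P\log Z_T\ge(1-e^{-1/2})^2\,P(Z_T>e)\ge\tfrac17P(Z_T>e).
\]
The sum of $\log Z_T$ over all segments is $\log(P(y)/R(y))$. Hence $\E J\le7\,\KL(P|R)$, and the expected number of rounds is at most $2e(1+14\,\KL(P|R))$. \qed

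\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:tv}}

\paragraph{Part (a).}
All true and learned rates lie in $[\eta/(2m^2),2/\eta]$. By \eqref{eq:hel} and the triangle inequality for $\Hel$, the integrand in \eqref{eq:girsanov} is at most a constant times
\[
\ell\,\E\,\Hel^2\big(\bq_t(\mX_t),\bq_{t_k}(\mX_{t_k})\big)+\ell\,\E\,D\big(\bq_{t_k}(\mX_{t_k}),\hat\bq_{t_k}(\mX_{t_k})\big).
\]
Since $\mX_{t_k}\sim\mu_{t_k}$, we get $\KL(\mu_{1-\eta}|\hat\mu)\lesssim\ell(\mathcal E+\tilde\varepsilon^2)$. Lemma~\ref{lem:variation} completes the proof.

\paragraph{Part (b).}
Take a grid \eqref{eq:grid} with $h=\frac12\kappa^{-1/6}d^{-5/6}$ and $K\lesssim\ell/h$. Then $dh\ge1/2$ and $\ell\lesssim\log(dm/\eta)$. We simulate $\mX$ on $[t_k,t_{k+1}]$ by uniformization. Draw a Poisson clock of rate $\Lambda=4d/(1-t_{k+1})$. At a ring at time $\tau$, the chain at $x$ applies $\sigma\in\Mc$ with probability $q_\tau(x,\sigma(x))/\Lambda$. Otherwise it stays, which has probability at least $1/2$ by \eqref{eq:out}.

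Given the clock and $\mX_{t_k}$, let $P$ be the law of the sequence of moves. Let $R$ be the product law that uses $\bq_{t_k}(\mX_{t_k})$ at every ring. One evaluation determines $R$. Along any given sequence of moves all states are known, so one round, with one evaluation per ring, returns the conditionals of $P$. Thus Lemma~\ref{lem:correct} applies.

Let $p,p'\in\mathbb R_+^{\Mc}$ be the jump probabilities at one ring under $P$ and $R$, and let $p_0,p_0'\ge1/2$ be the probabilities of staying. By Cauchy--Schwarz,
\[
D(p_0,p_0')\le\frac{(p_0-p_0')^2}{p_0'}\le2\,\Hel^2(p,p')\sum_\sigma\big(\sqrt{p_\sigma}+\sqrt{p'_\sigma}\big)^2\le4D(p,p').
\]
The KL divergence at one ring is therefore at most $5D(p,p')$. The chain rule and the compensation formula for the clock give
\[
\E\,\KL(P|R)\le5\int_{t_k}^{t_{k+1}}\E\,D\big(\bq_t(\mX_t),\bq_{t_k}(\mX_{t_k})\big)\,dt .
\]
By \eqref{eq:hel} and Lemma~\ref{lem:variation}, the expected total number of rounds is at most a constant times
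\[
K+\ell\,\mathcal E\lesssim\ell/h+\ell^4\sqrt\kappa\,d^{5/2}h^2\lesssim\ell^4\kappa^{1/6}d^{5/6}.
\]
The number of rings in each interval is Poisson with mean at most $8dh\le4d^{1/6}$. The maximum of these numbers has expectation $O(d^{1/6}+\log K)$, which bounds the size of the rounds.

\paragraph{Corollary~\ref{cor:tv}.}
By \eqref{eq:end}, $\|\mu_{1-\eta}-\mu_1\|_{\TV}\le2d\eta$. Take $\eta=\varepsilon/d$ and $h=\varepsilon^2/(\sqrt\kappa\,d^{3/2}\log^4(dm/\varepsilon))$. Then $dh\le1$ and $\ell\lesssim\log(dm/\varepsilon)$. Part (a), Pinsker's inequality and the triangle inequality give the claim. \qed

\end{document}
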